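# Global Consensus for Bundle Adjustment with Missing Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when bundle adjustment with missing data can be solved globally, without an initial estimate. We consider calibrated cameras and compare against the best reconstruction whose depth range and field of view obey fixed bounds. Our output obeys these bounds up to a factor of four. Nothing is assumed about parallax, rigidity or uniqueness.

For every video, meaning that each point is tracked over an interval of frames, we reach $1+\varepsilon$ times the optimal root mean square reprojection error plus a tolerance $\sigma$. For fixed $\varepsilon$ and $N$ arbitrary observations, this takes time $\exp(O(\log^3(N/\sigma)))$. If the data are exact or nearly so, error $\sigma$ is reached in time polynomial in $N$ and $1/\sigma$. The approximation result extends to $k$ clips joined at their ends, in time exponential in $k$ up to polylogarithmic factors in the exponent. The underlying fact is that machines sharing any number of points need to agree only on a short code.

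We also prove two lower bounds. Exponential dependence on $k$ is necessary under the Exponential Time Hypothesis, and exact minimization with positive depths is NP-hard even when no data are missing.

## 1. Introduction

Large reconstructions are computed in pieces, and the pieces must be made to agree. Eriksson, Bastian, Chin and Isaksson [8] formulated this as a consensus problem. The cameras are divided among machines, each machine keeps its cameras private, and Douglas–Rachford iterations reconcile the copies of the shared points. Their analysis assumes a lower bound on depth and concerns local minimizers, and a good initialization is taken as given. Later distributed methods are also local [9, 17].

For arbitrary visibility a global guarantee is out of reach, since Nistér, Kahl and Stewénius [15] proved that Structure-from-Motion with missing data is NP-hard. However, data are rarely missing arbitrarily. In a video, each point appears, is tracked for a while and disappears. It is not evident that this helps. A single frame may be crossed by a large number of tracks of all lengths, so dynamic programming over the shared points takes exponential time.

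Existing global methods, surveyed in [23], treat small problems or change the problem. Examples are affine cameras with complete data [20], known rotations [14], surrogate objectives [12] and learned depths [10]. Zhang and Chin [22] showed that a few views suffice for approximate $\ell_\infty$ triangulation of one point from known cameras. We are not aware of an earlier subexponential global guarantee for the reprojection error of general videos.

This paper keeps the architecture of [8] and changes what the machines agree on. We show that near-optimal positions for *all* points crossing a frame can be decoded from the observations and a polylogarithmic number of bits. Consensus on these bits can be found exactly by message passing. For calibrated cameras with bounded depth range and field of view, we obtain the following.

- Videos, and $k$ clips joined at their ends, can be solved to within a factor $1+\varepsilon$ and an additive tolerance. The time is quasi-polynomial when $k$ is polylogarithmic (Theorem 4.1 and Corollary 4.2).
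- Videos with exact or nearly exact data can be reconstructed in time polynomial in their size and the inverse tolerance, including all critical motions (Theorem 4.3).
- Exponential dependence on $k$ is necessary under the Exponential Time Hypothesis (Theorem 5.1), and inverse-polynomial accuracy is NP-hard even with complete visibility (Theorem 5.2).

Several ingredients are borrowed. Guessing a small sketch of an unknown optimum is a known technique in low-rank approximation [1, 18]. We also use leverage score sampling [7], the determinant argument of online row sampling [6, 21], and smooth histograms for sliding windows [4, 5]. The work here lies in making them apply uniformly to perspective projection and to overlapping tracks. The exponents are large, and the results concern complexity rather than practical solvers.

Section 2 states the problem and Section 3 develops two tools. Section 4 derives and analyses the algorithms. Section 5 proves the lower bounds.

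## 2. Bundle Adjustment and Visibility

A calibrated camera is a pair $P=(R,c)\in SO(3)\times\mathbb R^3$. We write $P(x)=R(x-c)$ and call its third coordinate the depth. The projection is $\pi(P,x)=h(P(x))$, where $h(y)=(y_1,y_2)/y_3$.

There are $m$ cameras and $n$ points, each involved in some observation. Point $j$ is observed at the rational location $u_{ij}$ by the cameras $i$ in its *track* $T_j$. With $N=\sum_j|T_j|$, the objective is

$$F(P,X)=\sum_{j=1}^n\sum_{i\in T_j}|u_{ij}-\pi(P_i,X_j)|^2,\qquad E=\sqrt{F/N}. \tag{1}$$

In a *reconstruction*, all observed depths are positive. For integers $B,D\ge2$ let

$$K(B,D)=\{y\in\mathbb R^3:\ 1/D\le y_3\le D,\ |y|\le By_3\}.$$

A reconstruction is *$(B,D)$-admissible* if $P_i(X_j)\in K(B,D)$ whenever $i\in T_j$. Let $E^*(B,D)$ be the infimum of $E$ over these reconstructions. Running times omit a factor polynomial in the input length, and $C$ denotes absolute constants.

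If $y\in K(B,D)$ and $|y'-y|\le\theta y_3$ with $\theta\le1/4$, a direct calculation gives

$$y'\in K(2B,2D),\qquad |h(y')-h(y)|\le2B\theta. \tag{2}$$

Each connected component of an admissible reconstruction can be translated into a ball of radius $O(NBD)$ about the origin. Hence for $0<\tau\le 1$ there are *grids* of $(NBD/\tau)^{O(1)}$ rational cameras and points with the following property. Every $(B,D)$-admissible reconstruction can be rounded to a $(2B,2D)$-admissible one on the grids, with each projection moving by at most $\tau$.

**Videos and clips.** An instance is a *video* if every track is an interval of $\{1,\dots,m\}$. It consists of *$k$ clips* if the cameras are divided into $k$ given sequences such that each track either

- is an interval of one sequence, or
- meets each sequence in the union of a prefix and a suffix, both possibly empty.

A closed loop has $k=1$. A network of $k$ streets, with tracks following the streets, has $k$ clips however many points cross the junctions. Every instance consists of $m$ clips.

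**Covers.** A *chain* is a sequence of distinct cameras. A *cover* writes each track as a disjoint union of nonempty prefixes of different chains, called its *pieces*. We delete from a chain any camera that lies in none of its pieces. The *scope* of a camera is the set of chains used by the points it sees.

A cover has *width* $\omega$ if it comes with a tree whose nodes carry bags of at most $\omega$ chains, such that every scope lies in some bag and the bags containing any given chain form a subtree. In a *block cover*, every piece is a whole chain.

**Lemma 2.1.** *An instance with $k$ clips has a cover of width at most $2k+2\log_2m+2$, computable in polynomial time.*

*Proof.* Number the cameras consecutively, clip by clip. For a frame $v$ that is an odd multiple of $2^e$, call $(v-2^e,v+2^e)$ its window. Introduce the chains $(v,v+1,\dots)$ and $(v-1,v-2,\dots)$ inside this window.

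An interval track has a unique frame $v$ with the largest $e$. It lies in the window of $v$ and is a union of prefixes of these two chains. For the other tracks, use the $k$ clips and their reversals.

Take the path $1,\dots,m$ as the tree. Bag $i$ holds the $2k$ clip chains and the chains whose windows contain $i$. Windows with the same $e$ are disjoint, which gives the bound. ∎

## 3. Secants and Sampling

Fix $0<\eta\le1/6$ and put $\kappa=\eta/(12B)$. Partition $SO(3)$ into $\kappa^{-O(1)}$ sets of diameter at most $\kappa$ in operator norm. A *cell of scale $\nu$* is the product of one such set with a cube from a fixed tiling of $\mathbb R^3$ by cubes of side $\kappa\nu/2$.

Within a cell, differences of projections are almost linear in six parameters. The error is relative, even for distant points and vanishing baselines. This is why no non-degeneracy assumption will be needed.

**Lemma 3.1.** *Each camera $P$ of a cell of scale $\nu$ has a matrix $\Lambda_P\in\mathbb R^{2\times6}$, with $2\le\|\Lambda_P\|_F^2\le8$, such that the following holds. Suppose that some camera $P_0$ of the cell maps $x$ and $x'$ into $K(2B,2D)$ with depths at least $\nu$. Then there is $z\in\mathbb R^6$ with $|z|\le16B^2$ such that every $P$ in the cell maps $x$ and $x'$ into $K(4B,4D)$, and*

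$$\pi(P,x)-\pi(P,x')=(1+\delta_P)\Lambda_Pz,\qquad|\delta_P|\le\eta. \tag{3}$$

*Proof.* Let $d_0,d_0'$ be the depths of $x,x'$ in $P_0$, and let $d,d'$ be their depths in $P$. Then

$$|P(x)-P_0(x)|\le\kappa|x-c_0|+\kappa\nu\le3B\kappa d_0=\eta d_0/4,$$

and likewise for $x'$. The inclusion in $K(4B,4D)$ follows from (2).

Let $o$ be a fixed corner of the cube and put $\tilde x=((x-o)/\nu,1)$. Then $P(x)/\nu=[R\mid R(o-c)/\nu]\,\tilde x$. Call the rows of this matrix $a_1,a_2,a_3$. Let $\Lambda_P$ have rows $a_1\wedge a_3$ and $a_2\wedge a_3$; up to sign these are two rows of the line projection matrix [11]. Each has squared norm between 1 and 4. Over a common denominator,

$$\pi(P,x)-\pi(P,x')=\frac{\nu^2}{dd'}\,\Lambda_P(\tilde x\wedge\tilde x').$$

Take $z=\nu^2(\tilde x\wedge\tilde x')/(d_0d_0')$. Then $1+\delta_P=d_0d_0'/(dd')$ lies in $[1-\eta,1+\eta]$. Finally, $\nu|\tilde x|\le4Bd_0$ and $\nu|\tilde x'|\le4Bd_0'$, which bounds $z$. ∎

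For a set $I$ of at most $m$ cameras in one cell and a parameter $0<\lambda\le1$, define

$$G(I)=\lambda\,\mathrm{Id}+\sum_{i\in I}\Lambda_i^T\Lambda_i,\qquad\text{so that}\qquad\lambda^6\le\det G(I)\le(9m)^6. \tag{4}$$

The next lemma is leverage score sampling [7], with one sample serving many points.

**Lemma 3.2.** *Let $U_i=\Lambda_iG(I)^{-1/2}$. Let vectors $r_{ij}\in\mathbb R^2$ be given for $i\in I$ and $j\in J$, and put $S=\sum_{i,j}|r_{ij}|^2$. There are weights $\alpha_i\in\{0,\dots,m\}$, at most $30/\eta^2$ of them nonzero, such that*

$$\Big\|\sum_i(\alpha_i-1)U_i^TU_i\Big\|\le6\eta,\qquad\sum_j|v_j|^2\le5\eta^2S,\qquad\sum_{i,j}\alpha_i|r_{ij}|^2\le5S,$$

*where $v_j=\sum_i(\alpha_i-1)U_i^Tr_{ij}$.*

*Proof.* Put $\ell_i=\|U_i\|_F^2$. Then $\sum_i\ell_i\le6$ and $\ell_i\ge2/(9m)$, so $q_i=\lceil\eta^2/\ell_i\rceil\le m$. Independently for each $i$, let $\alpha_i=q_i$ with probability $1/q_i$ and $\alpha_i=0$ otherwise. The mean is 1 and the variance is at most $\eta^2/\ell_i$.

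Consider the size of the support, the squared Frobenius norm of the matrix in the statement, and the two sums. Their expectations are at most $6/\eta^2$, $6\eta^2$, $\eta^2S$ and $S$. By Markov's inequality, with probability at least $1/5$ none exceeds five times its bound. ∎

## 4. Global Distributed Bundle Adjustment

We now replace the shared points by short consensus variables. Let $\varepsilon,\sigma\in(0,1]$ and use the grids for $\tau=\sigma/4$.

A *code* for a chain is a list of at most $s$ entries $(i,t,P,\alpha,\nu)$, where

- $i$ is one of the first $t$ cameras of the chain,
- $P$ is a grid camera,
- $\alpha\in\{0,\dots,m\}$ is a weight, and
- $\nu\in[1/(4D),2D]$ is a power of two.

The entry is *active* for point $j$ if $j$ has a piece of length at least $t$ in this chain. Given codes for the chains used by $j$, we decode

$$\hat X_j=\arg\min_x\sum_{\text{active entries}}\alpha\,|u_{ij}-\pi(P,x)|^2. \tag{5}$$

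Here $x$ ranges over the grid points for which every active entry has $P(x)\in K(2B,2D)$ with depth at least $\nu$. Ties are broken lexicographically.

Each camera is then eliminated privately:

$$\varphi_i=\min_P\sum_{j:\,i\in T_j}|u_{ij}-\pi(P,\hat X_j)|^2. \tag{6}$$

The minimum is over grid cameras that map all these points into $K(4B,4D)$. We set $\varphi_i=\infty$ if (6), or (5) for one of these points, is infeasible. The function $\varphi_i$ depends only on the codes in the scope of $i$, so $\sum_i\varphi_i$ can be minimized exactly by dynamic programming on the tree [2].

**Algorithm 1: Global consensus**

1. Assign each camera to a node whose bag contains its scope.
2. In parallel, each node tabulates the sum of its functions $\varphi_i$ over all codes for its bag.
3. Proceeding from the leaves, each node adds the tables received from its children, minimizes over the chains absent from its parent's bag, and sends the result to its parent.
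4. Proceeding from the root, fix minimizing codes. Return the points (5) and the cameras attaining (6).

### 4.1. Approximation Analysis

**Theorem 4.1 (Global approximation).** *Let a cover of width $\omega$ be given. For a suitable*

$$s=(BD/\varepsilon)^{O(1)}\log(2m/\sigma),$$

*Algorithm 1 runs in time $(NBD/\sigma)^{O(\omega s)}$ and returns a $(4B,4D)$-admissible reconstruction with*

$$E\le(1+\varepsilon)E^*(B,D)+\sigma. \tag{7}$$

*For a block cover, $s=(B/\varepsilon)^{O(1)}\log D$ suffices.*

*Proof.* A chain has $(NBD/\sigma)^{O(s)}$ codes, and (5) and (6) are solved by enumeration. This gives the running time. Every finite value of $\sum_i\varphi_i$ is the true cost of a $(4B,4D)$-admissible reconstruction. It therefore suffices to exhibit good codes.

Round an arbitrary $(B,D)$-admissible reconstruction to the grids. Call the result $(P,X)$, its cost $F$, and its residuals $r_{ij}=u_{ij}-\pi(P_i,X_j)$. Put $\lambda=\sigma^2$ and $\eta=\varepsilon/(C_1B^4)$, with $C_1$ a large absolute constant.

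*Step 1: groups.* Fix a chain. For each of its cameras $i$, take the least depth in $P_i$ of a point whose piece in this chain contains $i$. Round it down to a power of two $\nu_i$. A *group* consists of the cameras of the chain that have the same $\nu_i=\nu$ and lie in the same cell of scale $\nu$.

All cameras of the chain see a common point, so their centres lie in a ball of radius $4BD$. Hence there are $(BD/\eta)^{O(1)}$ groups.

For a block cover there are fewer. Take cameras $i,i'$ with the same $\nu$ and with rotations within $\kappa$ of each other. Let $n_i,n_{i'}$ be their optical axes, and put $w=c_i-c_{i'}$ and $b=4B\nu$. Each of the two cameras has a point within distance $b$ of its centre that the other also sees. Thus

$$|w|-b\le2B(n_{i'}\cdot w+b),\qquad|w|-b\le2B(-n_i\cdot w+b).$$

Adding these and using $2B\kappa\le1$ gives $|w|=O(B^2\nu)$. So there are $(B/\eta)^{O(1)}\log D$ groups.

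*Step 2: segments.* List a group in chain order, and let $G_t$ be the matrix (4) of its first $t$ cameras. Start with a checkpoint at 0. After a checkpoint $t'$, place the next one at the first $t$ with $\det G_t>(1+\eta^2)\det G_{t'}$. The cameras $t'+1,\dots,t$ form a *segment*. By (4), a group has $O(\eta^{-2}\log(2m/\sigma))$ segments.

A piece meets the group in a prefix, say of length $t$. Let $t'\le t$ be the last checkpoint. The prefix consists of a *head* of $t'$ cameras, which is a union of segments, and a *tail*. The eigenvalues of $G_{t'}^{-1}G_t$ are at least 1 and have product at most $1+\eta^2$. Therefore

$$\sum_{i\in\text{tail}}\Lambda_i^T\Lambda_i\preceq\eta^2G(\text{head}). \tag{8}$$

For a block cover we instead make the whole group one segment, and there are no tails.

*Step 3: the code.* For the first camera $i$ of each group, include the entry $(i,t,P_i,0,\nu_i)$, where $t$ is the position of $i$ in the chain. Call this entry the guard.

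For each segment, apply Lemma 3.2 with $J$ the set of points whose pieces contain the whole segment. For each nonzero weight include $(i,t,P_i,\alpha_i,\nu_i)$, where $t$ is now the chain position of the segment's last camera. The total number of entries is within the stated bounds on $s$.

The point $X_j$ is feasible in (5), so $\hat X_j$ exists. The guard of every group that meets a piece of $j$ is active. Lemma 3.1 therefore applies to $\hat X_j$ and $X_j$ in each such group. In particular, $P_i(\hat X_j)\in K(4B,4D)$ for all $i\in T_j$. Thus $\sum_i\varphi_i\le\hat F:=F(P,\hat X)$.

*Step 4: the error.* Fix $j$, and write $r_i=r_{ij}$ and $g_i=g_{ij}=\pi(P_i,\hat X_j)-\pi(P_i,X_j)$. Replacing $X_j$ by $\hat X_j$ changes the $i$th squared residual by

$$e_i=|g_i|^2-2r_i\cdot g_i.$$

Optimality in (5) says that $\sum\alpha_ie_i\le0$, where the sum runs over the segments contained in the pieces of $j$. Hence

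$$\sum_{i\in T_j}e_i\le\sum_{\text{segments}}\ \sum_i(1-\alpha_i)e_i+\sum_{\text{tails}}\ \sum_ie_i. \tag{9}$$

Consider a segment $I$. By (3), $g_i=(1+\delta_i)U_i\zeta$, where $\zeta=G(I)^{1/2}z$ satisfies

$$|\zeta|^2\le2\sum_{i\in I}|g_i|^2+256B^4\lambda.$$

We have $\sum_i|U_i\zeta|^2\le|\zeta|^2$, and Lemma 3.2 gives $\sum_i\alpha_i|U_i\zeta|^2\le2|\zeta|^2$. Since $|(1+\delta_i)^2-1|\le3\eta$,

$$\sum_i(1-\alpha_i)|g_i|^2\le6\eta|\zeta|^2+9\eta|\zeta|^2.$$

For the cross terms,

$$2\Big|\sum_i(1-\alpha_i)\,r_i\cdot g_i\Big|\le2|v_j||\zeta|+2\eta\sum_i(1+\alpha_i)|r_i||U_i\zeta|\le\eta\,(4|\zeta|^2+\xi_j),$$

where $\xi_j=\eta^{-2}|v_j|^2+\sum_i(1+\alpha_i)|r_i|^2$. The segment thus contributes at most $\eta(19|\zeta|^2+\xi_j)$ to (9). By Lemma 3.2,

$$\sum_{j\in J}\xi_j\le11\sum_{i\in I,\,j\in J}|r_{ij}|^2.$$

Now consider a tail. Using $e_i\le(2/\eta)|g_i|^2+\eta|r_i|^2$, then (3) and (8), we get

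$$\sum_{\text{tail}}e_i\le\eta\Big(8\sum_{\text{head}}|g_i|^2+1024B^4\lambda+\sum_{\text{tail}}|r_i|^2\Big).$$

The segments and nonempty tails in (9) are disjoint subsets of $T_j$, so there are at most $|T_j|$ of them. Sum (9) over $j$ and use $\sum|g_{ij}|^2\le2\hat F+2F$. This yields

$$\hat F-F\le C\eta\,(\hat F+F+B^4\sigma^2N).$$

For $C_1$ large enough, $\hat F\le(1+\varepsilon)F+\sigma^2N/4$. Rounding increased $E$ by at most $\sigma/4$, and (7) follows. ∎

**Corollary 4.2.** *Fix $B$, $D$ and $\varepsilon$.*

*(a) For $k$ clips, guarantee (7) is achieved in time $\exp\big(O((k+\log m)\log^2(2N/\sigma))\big)$. Videos have $k=1$.*

*(b) Suppose the cameras are divided into any number of parts, and the cameras in each part see the same points. Join two parts if they share a point. If this graph has bounded degree and bounded treewidth, then (7) is achieved in time polynomial in $N$ and $1/\sigma$.*

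*Proof.* Part (a) follows from Lemma 2.1. For (b), take the parts as chains and add to each bag of a tree decomposition the neighbours of its members. This gives a block cover of bounded width. ∎

### 4.2. Polynomial Time for Accurate Videos

When the residuals are small, it is enough to remember a bounded number of cameras at each frame.

**Theorem 4.3.** *There is an absolute constant $C_0$ such that the following holds for $0<\sigma\le1$. Suppose a video has a $(B,D)$-admissible reconstruction in which every residual has length at most $(\sigma/(C_0B^2m))^2$. Then a $(4B,4D)$-admissible reconstruction with every residual at most $\sigma$ can be found in time $(NBD/\sigma)^{(BD)^{O(1)}}$.*

*Proof.* Put

$$\rho=\lceil(C_0B^2m/\sigma)^{1/10}\rceil,\qquad\tau=\rho^{-16},\qquad\lambda=\tau^2,\qquad\eta=1/6.$$

For $C_0$ large we have $\rho\ge290$ and $9m\le1/\tau$, and the assumed residuals are at most $\tau$. Use the grids for $\tau$ and cells of scale $1/(2D)$. By (4), any two determinants $\det G(\cdot)$ differ by a factor of at most $\rho^{288}$.

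*States.* For each cell, a state stores lists $L_1,\dots,L_r$ of past cameras with their frame numbers. The lists start at frames $a_1<\dots<a_r$. The initial state is empty, and a transition at frame $t$ has three stages.

1. Erase every cell whose latest camera lies in no track containing $t$.
2. Choose a grid camera $P_t$. For each point $j$ seen at $t$, require a grid point $x_j^t$ that *fits* $P_t$ and every stored camera in $T_j$. Here $x$ fits $P_i$ if $P_i(x)\in K(2B,2D)$ and $|u_{ij}-\pi(P_i,x)|\le2\tau$.
3. In the cell of $P_t$, append $P_t$ to each list $L$ for which $\Lambda_t^T\Lambda_t\not\preceq\rho\,G(L)$. Open a new list containing only $P_t$. Then, while some $1<q<r$ has $G(L_{q-1})\preceq\rho^{11}G(L_{q+1})$, delete $L_q$ and renumber.

The algorithm computes the reachable states frame by frame and traces back one complete path. It sets $X_j=x_j^t$, where $t$ is the last frame of $T_j$. A complete path exists, because the rounded reconstruction passes every test.

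*Domination.* Consider the cameras that have entered a cell since it was last erased. Lists only grow, so

$$\Lambda_i^T\Lambda_i\preceq\rho\,G(L_q)\quad\text{if }i\ge a_q,\qquad\quad\Lambda_i^T\Lambda_i\preceq\rho^{12}G(L_q)\quad\text{if }a_{q-1}<i<a_q. \tag{10}$$

The first bound is the rule for appending. In the second case, $L_{q-1}$ and $L_q$ became neighbours through a deletion. At that moment $\Lambda_i^T\Lambda_i\preceq\rho\,G(L_{q-1})\preceq\rho^{12}G(L_q)$.

*Number of states.* Appending a camera multiplies $\det G(L)$ by more than $\rho$, so a list has at most 289 members. By (10),

$$G(L_{q+1})\preceq(1+289\rho)\,G(L_{q-1})\preceq\rho^2G(L_{q-1}).$$

After stage 3, the matrix $G(L_{q+1})^{-1}G(L_{q-1})$ therefore has one eigenvalue above $\rho^{11}$ and five that are at least $\rho^{-2}$. Its determinant exceeds $\rho$, so $r\le578$.

If the test in stage 2 succeeds, each cell that survived stage 1 has a camera within distance $8BD$ of $c_t$. A state thus stores $(BD)^{O(1)}$ cameras, which gives the running time.

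*Error.* Let $i\le t$, with $i$ and $t+1$ both in $T_j$, and consider stage 2 at frame $t+1$. The cell of $P_i$ has not been erased since frame $i$. Its first and last lists are never deleted. Hence it has a first list $L$ that starts inside $T_j$, and (10) gives $\Lambda_i^T\Lambda_i\preceq\rho^{12}G(L)$.

Both $x_j^t$ and $x_j^{t+1}$ fit every camera of $L$. Apply Lemma 3.1 to these two points, with $P_0\in L$. It gives $P_i(x_j^{t+1})\in K(4B,4D)$ and $z^TG(L)z\le CB^4\tau^2$. Consequently,

$$|\pi(P_i,x_j^{t+1})-\pi(P_i,x_j^t)|\le CB^2\rho^6\tau.$$

The point $x_j^i$ fits $P_i$. Summing over $t$ bounds the final residual by $2\tau+CB^2m\rho^{-10}$, which is at most $\sigma$ for $C_0$ large. ∎

### 4.3. Communication Details

In Algorithm 1 each node of the tree can be a machine, down to one camera per machine for a video. A machine first obtains the tracks of the points it sees. After that, each edge of the tree carries one message in each direction.

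Neighbours agree on $O(\omega s\log(NBD/\sigma))$ bits, however many points they share. The table sent towards the root has one entry for each value of these bits, and its size dominates the cost.

## 5. Lower Bounds

The negative cases below exclude all reconstructions with positive depths, whether admissible or not.

### 5.1. Joining Many Clips

The following is a version of the hardness result of [15] with linear size and a constant gap. It uses incidence constructions in the manner of von Staudt. In positive 1-in-3 SAT, exactly one of the three variables in each clause must be true [19].

**Theorem 5.1.** *There are absolute constants $B,D$ and $\beta_0>0$ with the following property. A positive 1-in-3 formula with $k$ clauses can be converted in polynomial time into an instance with $O(k)$ observations, such that:*

- *if the formula is satisfiable, some $(B,D)$-admissible reconstruction has zero error;*
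- *otherwise, every reconstruction has a residual of length at least $\beta_0$.*

*Hence, under the Exponential Time Hypothesis, no algorithm achieves (7) for $k$ clips in time $2^{o(k)}\exp(\log^{O(1)}(N/\sigma))$.*

*Proof.* In the plane $x+y+z=1$ take

$$V_1^0=(1,0,0),\qquad V_1^1=(0,1,2)/3,\qquad O_1=(4,-1,0)/3.$$

Obtain $V_r^0,V_r^1,O_r$ for $r\in\mathbb Z/3$ by the cyclic shift $(x,y,z)\mapsto(z,x,y)$. These nine points and $Z=(7,7,7)$ are the control points.

Two fixed cameras observe exact images of the control points and of eight further points in general position, none on the baseline. The eight-point method with positive depths recovers this configuration up to similarity, and is continuous at these data [11]. We normalize reconstructions by the pose of the first camera and the length of the baseline. The control points then converge to their true positions as the residuals tend to zero.

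A *ruler* for three points is a camera that observes all three at $(0,0)$ and observes $Z$ at $(1,0)$. For each variable $x$, introduce points $X_{x,r}$ for $r\in\mathbb Z/3$, with rulers for

$$(X_{x,r},V_r^0,V_r^1)\qquad\text{and}\qquad(X_{x,r},X_{x,r+1},O_r).$$

For each clause $(x,y,z)$, add a ruler for $(X_{x,1},X_{y,2},X_{z,3})$.

Suppose the six triples of a variable are collinear. In homogeneous coordinates on the plane, its points are $(1,t_1,2t_1)$, $(2t_2,1,t_2)$ and $(t_3,2t_3,1)$, with $t_r\in\mathbb R\cup\{\infty\}$. Collinearity with $O_r$ reads $t_{r+1}=8t_r$. So the $t_r$ are all 0 or all $\infty$. That is, $X_{x,r}=V_r^b$ for a single truth value $b$.

The determinant of $V_1^b,V_2^{b'},V_3^{b''}$ equals $1$, $0$, $-2/9$ or $1/3$ when zero, one, two or three of the truth values are 1. A clause triple is therefore collinear exactly when the clause is satisfied.

Given a satisfying assignment, place each ruler on the line of its triple, looking along the line and seeing $Z$ at $45^\circ$. Its centre is more than 11 units behind the foot of the perpendicular from $Z$, and the three points are within 2 units of that foot. All depths are positive. Only finitely many configurations occur, so $B$ and $D$ are absolute.

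Conversely, consider the part of the instance consisting of the two fixed cameras, one clause and its variables. Take normalized reconstructions with residuals tending to zero, and pass to a subsequence along which the points converge in projective space. A ruler that sees $Z$ and another bounded point at nearly $45^\circ$ has a bounded centre, so its triple is collinear in the limit. This applies first to the rulers of the variables, and then to that of the clause.

Hence there is an absolute $\beta_0>0$ with the following property. If all residuals are below $\beta_0$, the points of each variable lie near the positions for one truth value, and these values satisfy every clause.

For the last claim, the instance consists of $O(k)$ clips, and (7) with $\sigma<\beta_0/\sqrt N$ decides the formula. The standard reduction from 3-SAT has linear size, so the hypothesis and the sparsification lemma [13] exclude time $2^{o(k)}$. ∎

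### 5.2. Complete Visibility

**Theorem 5.2.** *There are absolute constants $B,D,C$ such that, even when every camera sees every point, it is NP-hard to distinguish the following cases for a given threshold $e$:*

- *$E^*(B,D)\le e$;*
- *every reconstruction has $E>(1+N^{-C})e+N^{-C}$.*

Such instances are videos. So the time in Corollary 4.2(a) cannot also be made polynomial in $1/\varepsilon$, unless NP has quasi-polynomial algorithms.

We encode colours by vectors, in the spirit of [16]. Take a connected graph with at least one edge. Let $I$ be the set of its vertices and edges, and put $\mu=|I|$. Let $\Pi$ be the orthogonal projector onto the subspace

$$\{(p,q)\in\mathbb R^I\times\mathbb R^I:\ p\text{ is constant},\ \ q_a+q_b+q_{ab}=0\text{ for each edge }ab\}.$$

Let $d$ be the dimension of this subspace. Call $M\in\mathbb R^{2\mu\times3}$ *weak-perspective* if, for every $i\in I$, its rows $p_i,q_i$ are orthogonal and of equal length. Put $\gamma=\gamma_0/\mu^3$, with $\gamma_0>0$ a small absolute constant.

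**Lemma 5.3.** *If the graph is 3-colourable, then $\|\Pi-MY\|_F^2=d-3$ for some $M$ with $p_i=(1,0,0)$ and unit $q_i\perp p_i$, and some $Y$ with columns of length at most 1. Conversely, if $\|\Pi-MY\|_F^2\le d-3+\gamma$ for some weak-perspective $M$ and some $Y$, the graph is 3-colourable.*

*Proof.* Represent the colours by three unit vectors at $120^\circ$, orthogonal to $(1,0,0)$. Give each edge the colour missing from its ends. Then $\Pi M=M$ and $M^TM\succeq\mathrm{Id}$, so $Y=M^+\Pi$ has the required properties.

For the converse, let $Q$ be an orthonormal basis of the column space of $M$. Then

$$\|\Pi-MY\|_F^2\ge d-\operatorname{rank}M+\|Q-\Pi Q\|_F^2.$$

So the rank is 3 and $\|Q-\Pi Q\|_F^2\le\gamma$. Scale $M$ so that $\max_i|p_i|=1$. Then $\|M-\Pi M\|_F\le\beta:=\sqrt{2\mu\gamma}$.

It follows that the $p_i$ agree to within $2\beta$, that each $q_i$ is within $O(\beta)$ of a unit vector in one fixed plane, and that $|q_a+q_b+q_{ab}|\le3\beta$. Adjacent vertices therefore make an angle of $120^\circ\pm O(\beta)$. By connectivity, the angle from a fixed vertex to any other is within $O(\mu\beta)=O(\sqrt{\gamma_0})$ of a multiple of $120^\circ$. Rounding gives a proper colouring. ∎

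The next construction forces weak perspective while leaving cameras free to rotate about a line. Take five *anchors* $(t,0,0)$ for $t=-2,\dots,2$. Take sixteen cameras with $R=\mathrm{Id}$ and distinct rational centres $(a,0,-b)$, where $b>0$. Eight lie on the circle $a^2+b^2=1$, including $(a,b)=(0,1)$, and eight lie on $a^2+b^2=4$. Record the exact images. Add a sixth point with the same observations as the middle anchor.

**Lemma 5.4.** *There is $\beta_1>0$ such that the following holds for all sufficiently small $\delta$. In any reconstruction of these data with residuals at most $\delta$, the sixth point $X$ and the middle anchor $X_0$ satisfy $|X-X_0|\le\delta^{\beta_1}|c_i-X_0|$ for every camera $i$.*

*Proof.* The supremum of $\min(1,|X-X_0|/|c_i-X_0|)$ is a semialgebraic function of $\delta$. If it tends to zero, it is bounded near zero by a positive power of $\delta$ [3]. It therefore suffices to show that the ratio tends to zero along a subsequence of any sequence with $\delta\to0$.

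Scale and translate so that the closest two anchors are at distance 1, with one of them at the origin. Every camera sees these two at an angle bounded away from $0$ and $\pi$, so the centres are bounded. Pass to a limit of the cameras, and of the points in projective space. The limit anchors are distinct, and each point lies on its exact lines of sight.

*No two cameras have congruent lines of sight to three anchors.* Otherwise, in the original configuration, the projectivity between their pencils induced by the anchor line would be an isometry. Their angular densities $b/((t-a)^2+b^2)$ along that line would then agree, which forces equal $(a,b)$. In particular, the limit centres are distinct, since two cameras with a common centre would share at least four lines of sight.

*At most one anchor is at infinity.* Two such anchors would subtend the same angle at all sixteen cameras. In the original plane, the locus of a given angle lies on two circles through the two anchors. Each of our circles would have eight points on this locus, and so would be one of those two circles. This is impossible because our circles are disjoint.

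Thus one of the pairs $X_{\pm1}$, $X_{\pm2}$ is finite. Eight cameras see this pair at a right angle. Choose three of them whose centres are not anchors. They lie on the sphere having the pair as a diameter, so they form a triangle.

*The anchors are collinear.* Suppose not. Each camera's lines of sight are coplanar, so the anchors span a plane containing the three centres. In this plane, the centres and the finite pair lie on one circle.

For any two of the three cameras, corresponding lines of sight are related by a projectivity. By Steiner's theorem, the anchors lie either on a nondegenerate conic through both centres, or on the union of the baseline and another line. A baseline contains at most one anchor.

- If the second case occurs for some pair, four anchors lie on a line. It then occurs for all three pairs, with that same line. The fifth anchor lies on all three sides of the triangle, which is impossible.
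- Otherwise the three conics share five anchors and coincide. This conic has five points on the circle and so equals it. By the inscribed angle theorem the three pencils are congruent, which we have excluded.

So the anchors lie on a line. No centre is on this line, as four anchors would then share a line of sight. If $X_0$ were at infinity, $X_{\pm1}$ would be finite and at positive depth. The ray of $X_0$ lies between theirs, so it would meet the line at a finite point, a contradiction.

Finally, $X$ lies on every line $c_iX_0$, and these lines are not all equal. So $X=X_0$ in the limit, while $c_i\ne X_0$. ∎

*Proof of Theorem 5.2.* Let $\Gamma=\lceil C_2\mu/\gamma\rceil$ and $\vartheta=\mu^{-C_3}$, where $C_2$ and then $C_3$ are large integer constants. The points are the five anchors and $4\mu$ free points, one for each column of $A=[\Pi,-\Pi]$. There are two kinds of camera.

- The fifteen cameras above with $(a,b)\ne(0,1)$ observe the anchors exactly. They observe every free point at the image of the middle anchor.
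- For each $i\in I$, there are $\Gamma$ cameras that observe anchor $t$ at $(t,0)$. They observe the free points at $\vartheta$ times the two rows of $A$ belonging to $i$.

Suppose the graph is 3-colourable, and take $M,Y$ from Lemma 5.3. Place the free points at the columns of $\vartheta[Y,-Y]$. Give the cameras of type $i$ the rotation with rows $p_i,q_i,p_i\times q_i$ and the centre $-p_i\times q_i$. The anchors are reproduced exactly. In these cameras, the free points project to $\vartheta M[Y,-Y]$ up to entries of size $O(\vartheta^2)$. The other fifteen cameras contribute $O(\mu\vartheta^2)$. This reconstruction is admissible for absolute $B,D$, and

$$F\le\Gamma\vartheta^2(2d-6+\gamma/2). \tag{11}$$

Conversely, suppose that some reconstruction has

$$F\le\Gamma\vartheta^2(2d-6+\gamma). \tag{12}$$

Keep the cheapest camera of each type $i$, and let $H$ be the $2\mu\times4\mu$ matrix of their projections of the free points. Then

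$$\|\vartheta A-H\|_F^2\le\vartheta^2(2d-6+\gamma),\qquad\|H\|_F=O(\vartheta\sqrt\mu).$$

Relative to the data with $\vartheta=0$, all residuals are at most $\delta=O(\vartheta\sqrt{\Gamma\mu})$. Apply Lemma 5.4 with camera $i$ as the sixteenth camera and free point $j$ as the sixth point. Since $X_0$ projects near the image centre of camera $i$, the depths satisfy $d_{ij}=d_{i0}(1+O(\delta^{\beta_1}))$.

Replace each denominator $d_{ij}$ in $H$ by $d_{i0}$. This changes $H$ by $O(\delta^{\beta_1}\vartheta\sqrt\mu)$ in Frobenius norm. The resulting matrix has the form $MX+b\mathbf 1^T$ with $M$ weak-perspective. Subtracting row means removes $b$, leaves $A$ unchanged and does not increase the error. Hence, for some $X'$,

$$\|A-MX'\|_F^2\le2d-6+\gamma+O(\mu\delta^{\beta_1})\le2(d-3+\gamma).$$

One of the two halves of $A$ satisfies the hypothesis of Lemma 5.3, so the graph is 3-colourable.

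The instance has polynomial size. The values of $E$ corresponding to (11) and (12) are separated by inverse-polynomial relative and absolute gaps, which proves the theorem. ∎

## 6. Conclusion

With calibrated cameras and bounded depth range and field of view, the missing data of a video do not prevent global approximation of the reprojection error. Shared points can be replaced by short codes, and two sweeps of messages find the best consensus on them. Joining many clips makes the problem exponentially hard under the Exponential Time Hypothesis, and exact minimization is NP-hard already without missing data.

For noisy videos our bound is quasi-polynomial, and we do not know whether polynomial time is possible. It is also open whether the polynomial dependence of the exponent on $D$ is necessary for videos, given that a logarithm suffices for block covers.

## References

[1] F. Ban, V. Bhattiprolu, K. Bringmann, P. Kolev, E. Lee and D. Woodruff. A PTAS for $\ell_p$-low rank approximation. *SODA*, 2019.

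[2] U. Bertelè and F. Brioschi. *Nonserial Dynamic Programming*. Academic Press, 1972.

[3] J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[4] V. Braverman, P. Drineas, C. Musco, C. Musco, J. Upadhyay, D. Woodruff and S. Zhou. Near optimal linear algebra in the online and sliding window models. *FOCS*, 2020.

[5] V. Braverman and R. Ostrovsky. Smooth histograms for sliding windows. *FOCS*, 2007.

[6] M. Cohen, C. Musco and J. Pachocki. Online row sampling. *APPROX*, 2016.

[7] P. Drineas, M. Mahoney and S. Muthukrishnan. Sampling algorithms for $\ell_2$ regression and applications. *SODA*, 2006.

[8] A. Eriksson, J. Bastian, T.-J. Chin and M. Isaksson. A consensus-based framework for distributed bundle adjustment. *CVPR*, 2016.

[9] T. Fan, J. Ortiz, M. Hsiao, M. Monge, J. Dong, T. Murphey and M. Mukadam. Decentralization and acceleration enables large-scale bundle adjustment. arXiv:2305.07026, 2023.

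[10] H. Han and H. Yang. Building Rome with convex optimization. arXiv:2502.04640, 2025.

[11] R. Hartley and A. Zisserman. *Multiple View Geometry in Computer Vision*, 2nd edition. Cambridge University Press, 2004.

[12] J. H. Hong and C. Zach. pOSE: Pseudo object space error for initialization-free bundle adjustment. *CVPR*, 2018.

[13] R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.*, 63(4), 2001.

[14] F. Kahl and R. Hartley. Multiple-view geometry under the $L_\infty$-norm. *IEEE Trans. Pattern Anal. Mach. Intell.*, 30(9), 2008.

[15] D. Nistér, F. Kahl and H. Stewénius. Structure from motion with missing data is NP-hard. *ICCV*, 2007.

[16] R. Peeters. Orthogonal representations over finite fields and the chromatic number of graphs. *Combinatorica*, 16(3), 1996.

[17] K. N. Ramamurthy et al. Distributed bundle adjustment. arXiv:1708.07954, 2017.

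[18] I. Razenshteyn, Z. Song and D. Woodruff. Weighted low rank approximations with provable guarantees. *STOC*, 2016.

[19] T. Schaefer. The complexity of satisfiability problems. *STOC*, 1978.

[20] C. Tomasi and T. Kanade. Shape and motion from image streams under orthography: a factorization method. *Int. J. Comput. Vis.*, 9(2), 1992.

[21] D. Woodruff and T. Yasuda. High-dimensional geometric streaming in polynomial space. *FOCS*, 2022.

[22] Q. Zhang and T.-J. Chin. Coresets for triangulation. arXiv:1707.05466, 2017.

[23] Z. Zhao et al. Advances in global solvers for 3D vision. arXiv:2602.14662, 2026.
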